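# On the density-one convergence and total complexity of trust-region and regularization methods with unbounded Hessian approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan (Math Program 152:491–520, 2015) proved that nonlinear stepsize control algorithms drive a criticality measure to zero along some subsequence if $\sum 1/M_k=+\infty$, where $M_k$ is a nondecreasing bound on the model Hessians. This paper determines how many iterations can fail to be nearly critical. Assume that the measure is uniformly continuous on the iterates, and that the stepsize parameter is bounded and controls the length of accepted steps. Then, for every $\varepsilon>0$, the sum of $1/M_k$ over all iterations that are not $\varepsilon$-critical is finite. Conversely, any index set with a finite sum consists of such iterations in some trust-region run. In this setting, linear growth of $M_k$ is therefore exactly the condition that guarantees convergence along a set of density one. For the standard methods, with a Lipschitz gradient and an update rule that enlarges small radii, the sum is $O(\varepsilon^{-2}\log(1/\varepsilon))$, and the logarithm cannot be removed. For the PSB trust-region method, with a Lipschitz gradient and bounded radii, only $o(\sqrt N)$ of the first $N$ iterations are not $\varepsilon$-critical. A matching example shows that the gradients of this method need not tend to zero.

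**Keywords** Global convergence · Worst-case complexity · Trust-region methods · Regularization methods · Quasi-Newton methods

**Mathematics Subject Classification** 90C30 · 65K05 · 90C53 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

in which $f$ has a continuous gradient and a finite lower bound $f_{low}$. The nonlinear stepsize control framework of Toint [14] treats trust-region and regularization methods for (1) as instances of one algorithm. At iteration $k$, this algorithm uses a model $m_k$, a symmetric matrix $H_k$, a stepsize parameter $\delta_k>0$ and a step $s_k$.

Throughout, $\{M_k\}$ is a nondecreasing sequence with $M_k\ge1+\|H_k\|$, for example $M_k=1+\max_{i\le k}\|H_i\|$. A subscript $k$ on $f,\omega,\phi,\psi,\chi$ or $F$ means evaluation at $x_k$. The framework is defined by the following conditions, in which all constants $\kappa$ are positive.

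**A1** The function $\omega:\mathbb R^n\to[0,+\infty)$ is continuous, and its roots are stationary points of $f$.

**A2** The functions $\phi,\psi,\chi$ are continuous and non-negative on $\{\omega>0\}$, and their roots in this set are stationary points of $f$.

**A3** $\chi_k\le\kappa_\chi$ for all $k$.

**A4** The radius is $\Delta_k=\delta_k^\alpha\chi_k^\beta$, with $\alpha\in(0,1]$ and $\beta\in[0,1]$.

**A5** $m_k(x_k)-m_k(x_k+s_k)\ge\kappa_c\psi_k\min\{\phi_k/(1+\|H_k\|),\Delta_k\}$.

**A6** $\|s_k\|\le\kappa_s\Delta_k$ if $\delta_kM_k^{1/\alpha}\le\kappa_\delta\chi_k$.

**A7** $m_k(x_k)=f_k$ and $f(x_k+s_k)-m_k(x_k+s_k)\le\kappa_mM_k\|s_k\|^2$.

**Algorithm 1.** (Nonlinear Stepsize Control Algorithm)

**Step 0** Take $x_1$, $\delta_1>0$, $0<\gamma_1\le\gamma_2<1<\gamma_3$ and $0<\eta_1\le\eta_2<1$. Put $k=1$.

**Step 1** Select $H_k$, $m_k$ and $s_k$ in accordance with A5–A7.

**Step 2** Let $\rho_k=[f_k-f(x_k+s_k)]/[m_k(x_k)-m_k(x_k+s_k)]$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Select

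$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_1\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_3\delta_k],&\rho_k\ge\eta_2.\end{cases}\tag{2}$$

**Step 3** Increase $k$ by one and return to Step 1.

This contains the setting of Grapiglia, Yuan and Yuan [7], whose update rule is a special case of (2) and whose version of A7 lacks the factor $M_k$. Three instances accept arbitrary matrices $H_k$. All have $\omega=1$ and $\phi=\psi=\chi=\|\nabla f\|$, and we call them the *standard methods*:

- the classical trust-region method [3], with $\alpha=1$, $\beta=0$;
- the method of Fan and Yuan [6], with $\alpha=\beta=1$;
- the cubic regularization method ARC [1], with $\alpha=\beta=1/2$ and regularization weight $1/\delta_k$.

Define $F=\min\{1,\omega,\phi,\psi,\chi\}$ on $\{\omega>0\}$ and $F=0$ elsewhere. This function is continuous, and its roots are stationary. We assume $F_k>0$ for all $k$, since otherwise the algorithm stops.

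The main convergence theorem of [7], which extends results of Powell [11] and Yuan [15], states that

$$\sum_{k=1}^\infty\frac1{M_k}=+\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}F_k=0.\tag{3}$$

It covers the linear growth $M_k=O(k)$ that can be established for several quasi-Newton updates. For bounded $H_k$, the same paper bounds the index of the first iterate with $F_k\le\varepsilon$ by $O(\varepsilon^{-(2+\beta)})$. That estimate was improved in [8].

Later work on unbounded matrices has kept these two types of conclusion. Leconte and Orban [9] and Diouane, Habiboullah and Orban [5] showed that trust-region methods reach a first $\varepsilon$-critical point in $O(\varepsilon^{-2/(1-p)})$ iterations when the matrices grow like a power $p<1$, and that this order is sharp. The bound in [5] for $p=1$ is exponential. Rieussec and Bastin [12] extended (3) to a large class of radius updates.

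The full limit $F_k\to0$ is classical for bounded $H_k$ [3,14]. For unbounded $H_k$, Toint [13] obtained it by assuming that the product of a curvature bound and $f_k-f_{k+1}$ tends to zero, which is a property of the run that is not known in advance. Without such an assumption, these results leave open the possibility that nearly critical iterates are very rare.

We show that it is the other iterates that are rare. For $E\subset\mathbb N$ and $\varepsilon\in(0,1]$, let

$$w(E)=\sum_{k\in E}\frac1{M_k},\qquad K_\varepsilon=\{k:F_k\ge\varepsilon\},\qquad S=\{k:\rho_k\ge\eta_1\}.$$

Iterations in $S$ are called successful, and those with $\rho_k\ge\eta_2$ very successful. The hypothesis in (3) reads $w(\mathbb N)=+\infty$. Our main result is that

$$w(K_\varepsilon)<+\infty\quad\text{for every }\varepsilon\in(0,1].$$

It requires a uniform continuity condition and a bound on the steps (A8 and A10 below), which (3) does not need. The standard methods satisfy both for Lipschitz gradients under the usual safeguards described in Remark 1. Table 1 lists some consequences.

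**Table 1** Conclusions under A1–A10

| Hessian bound | Conclusion of (3) | Number of $k\le N$ with $F_k\ge\varepsilon$ |
|---|---|---|
| $M_k=O(\sqrt k)$ (PSB) | $\liminf F_k=0$ | $o(\sqrt N)$ |
| $M_k=O(k^p)$, $0<p<1$ | $\liminf F_k=0$ | $o(N^p)$ |
| $M_k=O(k)$ | $\liminf F_k=0$ | $o(N)$ |

Section 2 proves the main result, and Sect. 3 gives explicit bounds on the weight of the non-critical iterations. Section 4 shows that the main result is best possible, both for general matrices and for Powell's symmetric Broyden (PSB) update.

## 2 Global convergence analysis

Write $u_k=\delta_k^\alpha M_k$. We shall use three further conditions.

**A8** $F$ is uniformly continuous on the set $\{x_k:k\ge1\}$.

**A9** For each $\varrho>0$, the numbers $u_k$ with $k\in S$ and $\|s_k\|\ge\varrho$ are bounded away from zero.

**A10** There are $\delta_{\max},\kappa_r,\nu>0$ such that $\delta_k\le\delta_{\max}$ for all $k$, and $\|s_k\|\le\kappa_r\delta_k^\nu$ for all $k\in S$.

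Since $u_k\ge\delta_k^\alpha$, A10 implies A9. Condition A8 is automatic when the iterates are bounded.

**Remark 1** Let $\nabla f$ be Lipschitz continuous on $\mathbb R^n$ with constant $L$. Then the standard methods, with steps achieving a fixed fraction of the Cauchy decrease, satisfy A1–A9. Indeed, A3 follows from $\|\nabla f(x_k)\|^2\le2L(f_1-f_{low})$, A7 from Taylor's theorem, and A8 is clear. The two trust-region methods have $\|s_k\|\le\Delta_k\le\kappa_\chi^\beta\delta_k^\alpha$. For ARC, the proof of [1, Lemma 2.2] gives

$$\|s_k\|\le3\max\{\delta_k\|H_k\|,\Delta_k\}\le3\max\{u_k^2,\kappa_\chi^{1/2}u_k\}.\tag{4}$$

These bounds imply A6 and A9.

If $\delta_k$ is capped, the two trust-region methods also satisfy A10. So does ARC, with $\nu=1/3$, when its steps minimize the model over a subspace. In that case the model decrease is at least $\|s_k\|^3/(6\delta_k)$ [1, Lemma 3.3], and for $k\in S$ it is at most $(f_1-f_{low})/\eta_1$.

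We begin with a local form of the estimates behind [7, Lemma 1].

**Lemma 1** *Under A1–A7, there is $\tau\in(0,1]$ such that the following statements hold whenever $F_k\ge\varepsilon>0$.*

*(a) If $u_k\le\tau\varepsilon$, then $\rho_k\ge\eta_2$ and $f_k-f_{k+1}\ge c\,\varepsilon\|s_k\|$, where $c=\eta_1\kappa_c/\kappa_s$.*

*(b) $u_{k+1}\ge\min\{u_k,\gamma_1^\alpha\tau\varepsilon\}$.*

*(c) If $k\in S$, then $f_k-f_{k+1}\ge\eta_1\kappa_c\varepsilon^{1+\beta}\min\{\varepsilon,u_k\}/M_k$.*

*Proof* Take

$$\tau=\min\Big\{1,\ \kappa_\delta^\alpha,\ \kappa_\chi^{-\beta},\ \frac{(1-\eta_2)\kappa_c}{\kappa_m\kappa_s^2\kappa_\chi^\beta}\Big\}.$$

Let $u_k\le\tau\varepsilon$. Since $\varepsilon\le1$, we have $\delta_kM_k^{1/\alpha}=u_k^{1/\alpha}\le\kappa_\delta\chi_k$, so $\|s_k\|\le\kappa_s\Delta_k$ by A6. Also $M_k\Delta_k\le\tau\kappa_\chi^\beta\varepsilon\le\phi_k$, so the model decrease is at least $\kappa_c\varepsilon\Delta_k$ by A5. Hence A7 gives

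$$1-\rho_k\le\frac{\kappa_m\kappa_s^2M_k\Delta_k}{\kappa_c\varepsilon}\le1-\eta_2,$$

and (a) follows.

If $u_k\le\tau\varepsilon$, then $u_{k+1}\ge u_k$ by (a) and (2). Otherwise $u_{k+1}\ge\gamma_1^\alpha u_k>\gamma_1^\alpha\tau\varepsilon$. This proves (b). Part (c) follows from A5 and $\Delta_k\ge\varepsilon^\beta u_k/M_k$. □

Lemma 1(b) keeps $u_k$ away from zero only until $F_k$ becomes small. The next lemma shows that $u_k$ has recovered whenever $F_k$ is large again. Its proof adapts the classical argument for full convergence [3, Theorem 6.4.6], but follows the iterates as they enter the non-critical region rather than as they leave it.

**Lemma 2** *Under A1–A9, for every $\varepsilon\in(0,1]$ there is $v\in(0,1]$ such that $u_k\ge v$ for all $k\in K_\varepsilon$.*

*Proof* By A8, there is $\varrho>0$ such that $|F_i-F_j|>\varepsilon/2$ implies $\|x_i-x_j\|\ge2\varrho$. Let $v_0>0$ be a lower bound given by A9 for this $\varrho$. As $\{f_k\}$ converges, there is $a_0\ge1$ such that

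$$f_a-f_k<c\varepsilon\varrho/2\quad\text{for }k\ge a>a_0.\tag{5}$$

Fix $k\in K_\varepsilon$, and let $a$ be the least index such that $F_i\ge\varepsilon/2$ for $a\le i\le k$. By Lemma 1(b),

$$u_k\ge\min\{u_i,\gamma_1^\alpha\tau\varepsilon/2\}\quad\text{for }a\le i\le k.$$

It is therefore enough to bound one of these $u_i$ from below by a positive constant independent of $k$.

If $a\le a_0$, we use $u_a\ge\min_{i\le a_0}u_i$. If $a>a_0$, then $F_{a-1}<\varepsilon/2\le F_a$. Thus $a-1\in S$ and $\|x_k-x_{a-1}\|\ge2\varrho$. If $\|s_{a-1}\|\ge\varrho$, then $u_a\ge\gamma_1^\alpha v_0$.

In the remaining case, $\|x_k-x_a\|>\varrho$. If $u_i\le\tau\varepsilon/2$ for all $a\le i<k$, then Lemma 1(a) gives

$$f_a-f_k\ge\frac{c\varepsilon}2\sum_{i=a}^{k-1}\|s_i\|>\frac{c\varepsilon\varrho}2,$$

contrary to (5). Hence $u_i>\tau\varepsilon/2$ for some such $i$. □

To count unsuccessful iterations, we need a quantitative version of Powell's summation lemma [11], [7, Lemma 2]. Intervals of indices are intervals of integers.

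**Lemma 3** *Let $C_2=1/(\alpha\log(1/\gamma_2))$ and $C_1=1+\alpha C_2\log\gamma_3$. If $u_i\ge v>0$ for all $i\in[a,b]$, then*

$$w([a,b])\le C_1w(S\cap[a,b])+\frac{C_2}{M_a}\Big(1+\log\frac{u_a}{\gamma_1^\alpha v}\Big).$$

*Proof* Put $L_i=\alpha\log(\delta_a/\delta_i)$. Rule (2) gives

$$1\le C_1\mathbf 1_S(i)+C_2(L_{i+1}-L_i).\tag{6}$$

For $i\in[a,b]$ we have $\delta_{i+1}^\alpha\ge\gamma_1^\alpha v/M_i$. Hence $L_{i+1}\le A+\log(M_i/M_a)$, where $A=\log(u_a/(\gamma_1^\alpha v))$.

Let $t_i=1/M_i$ for $i\in[a,b]$, and let $t_{b+1}=0$. This sequence is nonincreasing and $L_a=0$, so

$$\sum_{i=a}^bt_i(L_{i+1}-L_i)=\sum_{i=a}^b(t_i-t_{i+1})L_{i+1}\le\int_0^{t_a}\Big(A+\log\frac{t_a}t\Big)dt=t_a(A+1).$$

Multiplying (6) by $t_i$ and summing completes the proof. □

The last term in Lemma 3 is of order $(\log M_a)/M_a$, and it need not be summable over repeated visits to the non-critical region. The following lemma overcomes this. If many steps are rejected during a visit, the steps become short, and so many successful ones are needed before the visit can end.

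**Lemma 4** *Assume A10. Let $G$ be a real function on the iterates, $G_i=G(x_i)$, and let $\varepsilon,\varrho,v\in(0,1]$. Suppose that*

*(i) $|G_i-G_j|>\varepsilon/2$ implies $\|x_i-x_j\|\ge\varrho$;*

*(ii) $G_i\ge\varepsilon/2$ implies $u_i\ge v$.*

*Then, with $W=w(\{i\in S:G_i\ge\varepsilon/2\})$,*

$$w(\{k:G_k\ge\varepsilon\})\le C\big[(1+\log(1/\varrho))\,W+1+\log(1/v)\big],$$

*where $C$ depends only on $\alpha,\gamma_1,\gamma_2,\gamma_3,\delta_{\max},\kappa_r$ and $\nu$.*

*Proof* The letter $C$ denotes constants of the stated kind. Split $\{i:G_i\ge\varepsilon/2\}$ into maximal intervals $I$. Denote the first index of $I$ by $a$ and, if $I$ is finite, its last index by $b$. Put $W_I=w(S\cap I)$, so that $\sum_IW_I=W$.

First consider the intervals that are infinite or satisfy $M_b>2M_a$. Lemma 3, with a passage to the limit in the infinite case, and $u_a\le\delta_{\max}^\alpha M_a$ give

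$$w(I)\le C_1W_I+C\,\frac{1+\log M_a+\log(1/v)}{M_a}.$$

The $j$-th interval of this type has $M_a\ge2^{j-1}$, and $(1+\log t)/t$ decreases for $t\ge1$. These intervals therefore contribute at most $C_1W+C(1+\log(1/v))$.

Now let $I=[a,b]$ satisfy $M_b\le2M_a$ and contain an index with $G_i\ge\varepsilon$. Let $q$ be the last such index. Let $p=|S\cap I|$, and let $m$ be the number of unsuccessful iterations in $[a,q-1]$. Since $G_{b+1}<\varepsilon/2\le G_b$, we have $b\in S$ and so $p\ge1$.

By (2), $\delta_i\le\delta_{\max}\gamma_3^p\gamma_2^m$ for $i\in[q,b]$. Thus (i) and A10 yield

$$\varrho\le\|x_{b+1}-x_q\|\le p\,\kappa_r(\delta_{\max}\gamma_3^p\gamma_2^m)^\nu.$$

Taking logarithms, we obtain $m\le Cp(1+\log(1/\varrho))$. Moreover, $p\le M_bW_I\le2M_aW_I$. Consequently,

$$w([a,q])\le\frac{p+m+1}{M_a}\le C(1+\log(1/\varrho))W_I.$$

Summing over these intervals proves the lemma. □

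We can now state the main theorem.

**Theorem 1** *Let A1–A9 hold and let $\varepsilon\in(0,1]$. Then*

$$\sum_{k\in S,\ F_k\ge\varepsilon}\frac1{M_k}<+\infty.\tag{7}$$

*If A10 also holds, then*

$$\sum_{k:\ F_k\ge\varepsilon}\frac1{M_k}<+\infty.\tag{8}$$

*Proof* By Lemmas 1(c) and 2, each $k\in S\cap K_\varepsilon$ satisfies

$$f_k-f_{k+1}\ge\eta_1\kappa_c\varepsilon^{1+\beta}\min\{\varepsilon,v\}/M_k.$$

Summing and using $f\ge f_{low}$ gives (7).

For (8), apply Lemma 4 with $G=F$. Hypothesis (i) follows from A8. Hypothesis (ii) and the finiteness of $W$ follow from Lemma 2 and (7), both used with $\varepsilon/2$. □

**Corollary 1** *Let A1–A10 hold and let $w(\mathbb N)=+\infty$. Then there is a set $E$ with $w(E)<+\infty$ such that*

$$\lim_{k\to\infty,\ k\notin E}F_k=0.$$

*Every limit point of $\{x_k\}_{k\notin E}$ is stationary. If $M_k\to+\infty$, then $|E\cap[1,N]|=o(M_N)$. If $M_k=O(k)$, then $E$ has density zero.*

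*Proof* By (8), we can choose $k_j$ so that $E_j=K_{1/j}\cap[k_j,\infty)$ has $w(E_j)\le2^{-j}$. Let $E=\bigcup_jE_j$. If $k\notin E$ and $k\ge k_j$, then $F_k<1/j$. This gives the limit, and the continuity of $F$ gives the statement on limit points.

For every $k_0$,

$$|E\cap[1,N]|\le k_0+M_N\,w(E\cap(k_0,\infty)),$$

and the last weight tends to zero as $k_0\to\infty$. Both counting statements follow. □

Under linear growth, A10 can be dropped if each iterate is counted only once.

**Corollary 2** *Let A1–A9 hold and let $M_k\le\kappa k$ for all $k$. Then $S$ is an infinite set $\{k_1<k_2<\cdots\}$, and the distinct iterates $\hat x_j=x_{k_j}$ satisfy*

$$\sum_{j:\ F(\hat x_j)\ge\varepsilon}\frac1j<+\infty\quad\text{for every }\varepsilon\in(0,1].$$

*In particular, $F(\hat x_j)\to0$ along a set of indices $j$ of density one.*

*Proof* If $S$ were finite, $F_k$ would eventually be a positive constant and $\delta_k$ would decrease geometrically. Then $u_k\to0$, contradicting Lemma 2.

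If $F(\hat x_j)\ge\varepsilon$, then Lemma 2 and (2) give

$$v\le\kappa k_j\big(\delta_1\gamma_3^{j-1}\gamma_2^{k_j-j}\big)^\alpha.$$

Hence $k_j\le C(j+\log k_j)$, and so $k_j\le C'j$, with $C$ and $C'$ independent of $j$. Therefore $1/j\le C'\kappa/M_{k_j}$, and (7) applies. The last claim follows as in Corollary 1. □

**Remark 2** Suppose that $H_1$ is positive definite, and that the BFGS update is applied to a step $s$ and a gradient difference $y$ only when $0<\|y\|^2\le\kappa\,s^Ty$. Then the trace of $H_k$ grows by at most $\kappa$ per iteration. Corollary 2 thus applies to each standard method with this update whenever $\nabla f$ is Lipschitz continuous.

## 3 Worst-case complexity analysis

We now bound the weight of all non-critical iterations of a run, including those that come after the first $\varepsilon$-critical point. Put

$$z_k=M_k\Delta_k/\chi_k=u_k/\chi_k^{1-\beta},$$

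and consider two more conditions.

**A11** For all $i,j,k$, we have $\phi_k,\psi_k\ge\chi_k$, $\ |\chi_i-\chi_j|\le L\|x_i-x_j\|$ and

$$\|s_k\|\le\kappa_s\Delta_k\max\{1,z_k\}^\vartheta,$$

where $L>0$, $\vartheta\ge0$ and $(1+\vartheta)(1-\beta)\le1$.

**A12** There are $\bar\gamma>1$ and $\kappa_e>0$ such that $\delta_{k+1}\ge\bar\gamma\delta_k$ whenever $\rho_k\ge\eta_2$ and $z_k\le\kappa_e$.

For Lipschitz gradients, the two trust-region methods satisfy A11 with $\vartheta=0$. ARC satisfies it with $\vartheta=1$, by (4) and the identity $\delta_kM_k=\Delta_kz_k$. Condition A12 holds if very successful iterations set $\delta_{k+1}=\min\{\bar\gamma\delta_k,\delta_{\max}\}$. Indeed, $z_k\le\kappa_e$ implies $\delta_k^\alpha\le\kappa_e\kappa_\chi^{1-\beta}$, so the cap is inactive when $\kappa_e$ is small.

The usual lower bounds on the radius involve the smallest value of $\chi$ met so far [7,12]. The bound below involves its current value. For bounded matrices and radii proportional to the gradient norm, an estimate of this type underlies the analysis of Curtis, Lubberts and Robinson [4].

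**Lemma 5** *Under A1–A7, A11 and A12, we have $\Delta_k\ge\underline z\,\chi_k/M_k$ for all $k$, where*

$$\underline z=\min\Big\{z_1,\frac{\gamma_1^\alpha\bar\tau}{1+L\kappa_s}\Big\},\qquad\bar\tau=\min\Big\{1,\ \kappa_e,\ \frac{(1-\eta_2)\kappa_c}{\kappa_m\kappa_s^2},\ \frac{\bar\gamma^\alpha-1}{L\kappa_s}\Big\}.$$

*Proof* We show by induction that $z_k\ge\underline z$. Since $M_{k+1}\ge M_k$ and $\Delta_k\le z_k\chi_k$,

$$z_{k+1}\ge z_k\Big(\frac{\delta_{k+1}}{\delta_k}\Big)^\alpha\Big(\frac{\chi_k}{\chi_{k+1}}\Big)^{1-\beta},\qquad\frac{\chi_{k+1}}{\chi_k}\le1+L\kappa_sz_k\max\{1,z_k\}^\vartheta.\tag{9}$$

Suppose that $z_k\le\bar\tau$. Then $\|s_k\|\le\kappa_s\Delta_k$, and the model decrease is at least $\kappa_c\chi_k\Delta_k$. By A7, $1-\rho_k\le\kappa_m\kappa_s^2z_k/\kappa_c\le1-\eta_2$. So $\delta_{k+1}\ge\bar\gamma\delta_k$ by A12, while $\chi_{k+1}\le\bar\gamma^\alpha\chi_k$ by (9). Hence $z_{k+1}\ge z_k$.

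Suppose instead that $z_k>\bar\tau$, and put $Z=\max\{1,z_k\}$. Then $\chi_{k+1}/\chi_k\le(1+L\kappa_s)Z^{1+\vartheta}$. Since $(1+\vartheta)(1-\beta)\le1$,

$$z_{k+1}\ge\frac{\gamma_1^\alpha z_k}{(1+L\kappa_s)Z}\ge\frac{\gamma_1^\alpha\bar\tau}{1+L\kappa_s}.\qquad□$$

**Theorem 2** *Let A1–A7, A11 and A12 hold. Then*

$$\sum_{k\in S}\frac{\chi_k^2}{M_k}\le\frac{f_1-f_{low}}{\eta_1\kappa_c\underline z}.\tag{10}$$

*If A10 also holds, then for all $\varepsilon\in(0,1]$,*

$$\sum_{k:\ \chi_k\ge\varepsilon}\frac1{M_k}\le C\varepsilon^{-2}\big(1+\log(1/\varepsilon)\big).\tag{11}$$

*Here $C$ depends only on $\delta_1$, $f_1-f_{low}$ and the constants in the algorithm and the conditions.*

*Proof* As $\underline z\le1$, A5 and Lemma 5 give $f_k-f_{k+1}\ge\eta_1\kappa_c\underline z\,\chi_k^2/M_k$ for $k\in S$. Summation proves (10).

For (11), apply Lemma 4 with $G=\chi$, $\varrho=\min\{1,\varepsilon/(2L)\}$ and $v=\underline z(\varepsilon/2)^{1-\beta}$. By (10), $W\le4(f_1-f_{low})/(\eta_1\kappa_c\underline z\varepsilon^2)$. Finally, $z_1\ge\delta_1^\alpha/\kappa_\chi^{1-\beta}$, which gives the stated dependence of $C$. □

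**Remark 3** If $\chi_k\ge\varepsilon$ for all $k\le N$, then (10) and Lemmas 3 and 5 give $\sum_{k\le N}1/M_k=O(\varepsilon^{-2})$. This recovers the known orders for reaching the first $\varepsilon$-critical point [5,8]. The new information is in (11). If $M_k=O(k^p)$ with $p<1$, then for every $N$ the proportion of $k\le N$ with $\chi_k\ge\varepsilon$ is $O\big(N^{p-1}\varepsilon^{-2}(1+\log(1/\varepsilon))\big)$.

Although the logarithm is absent from Remark 3's bound for the first $\varepsilon$-critical point, it is needed in (11), even when $H_k=0$.

**Proposition 1** *Consider the classical trust-region method on $\mathbb R$ with $H_k=0$, exact steps and $\Delta_1=1$. Let the radius be halved after a failure, replaced by $\min\{2\Delta_k,1\}$ after a very successful iteration, and kept otherwise. For every $\varepsilon\in(0,\eta_1/4]$, there is a function with a 1-Lipschitz derivative and $f_1-f_{low}\le20$ for which at least $\varepsilon^{-2}\lfloor\log_2(\eta_1/(2\varepsilon))\rfloor$ iterations have $|f'(x_k)|\ge\varepsilon$.*

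*Proof* We use functions with

$$-f'(x)=\varepsilon^2+\sum_{i\le j}\max\{0,\varepsilon-|x-y_i|\},$$

and choose $y_1=x_1=0,y_2,\dots$ so that the run reaches each $y_i$ with radius $1$.

Suppose that $y_1,\dots,y_j$ have been chosen. Every trial step equals $\Delta_k$. The radii are bounded away from zero by Lemma 1(b), so the iterates tend to $+\infty$. Beyond $y_j+\varepsilon$, all ratios equal $1$.

Let $y$ be the first iterate that is at least $y_j+2$ and has radius $1$. Then $y\le y_j+5$, and no earlier trial point exceeds $y$. Set $y_{j+1}=y+1$. Adding the new term leaves the run up to $y$ unchanged, and the step from $y$ still has ratio at least $1$. Thus $y_{j+1}$ is reached with radius $1$.

At any $y_i$, a trial step of length $\Delta\le1$ predicts a decrease of at least $\varepsilon\Delta$ and achieves less than $2\varepsilon^2$. It is rejected if $\Delta\ge2\varepsilon/\eta_1$. So at least $\lfloor\log_2(\eta_1/(2\varepsilon))\rfloor$ iterations are spent at $y_i$.

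Stop at $J=\lceil\varepsilon^{-2}\rceil$. Let $f'$ increase linearly to zero on $[y_J+2,y_J+3]$ and vanish afterwards. The total decrease is at most $J\varepsilon^2+(6J+3)\varepsilon^2\le20$. □

## 4 Sharpness of the convergence theorem

In this section, a *Newton run* is a run of the classical trust-region method with the following properties:

- The objective $f\in C^\infty(\mathbb R^2)$ is bounded and has a bounded gradient and a bounded Hessian.
- Every $H_k$ is positive definite, and $\Delta_k=2$.
- The step $s_k=-H_k^{-1}\nabla f(x_k)$ lies inside the trust region, and $\rho_k=1$.

Such steps solve the subproblems exactly. A Newton run satisfies A1–A12, with A12 holding vacuously for small $\kappa_e$. Both families of examples below rest on an interpolation lemma.

**Lemma 6** *Let $H_k$ be positive definite $2\times2$ matrices and let $s_k\in\mathbb R^2$. Put $\ell_k=\|s_k\|$, $g_k=-H_ks_k$ and $D_k=\frac12s_k^TH_ks_k$. Suppose that*

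$$0<\ell_k<2,\qquad e_1^Ts_k\ge\frac{\ell_k}2,\qquad\frac13\le\frac{\ell_{k+1}}{\ell_k}\le3,\qquad\|g_k\|\le2\ell_k,$$

*and that $\sum\ell_k=+\infty$ and $\sum D_k<+\infty$. Then there is a Newton run with these matrices and steps, in which $\nabla f(x_k)=g_k$.*

*Proof* Let $x_1=0$, $x_{k+1}=x_k+s_k$, $\xi_k=e_1^Tx_k$ and $r_k=\ell_k/12$. Fix a nonincreasing $C^\infty$ function $h$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$f(x)=\sum_kD_k\,h\Big(\frac{e_1^Tx-\xi_k}{\xi_{k+1}-\xi_k}\Big)+\sum_kh\Big(\frac{\|x-x_k\|^2}{r_k^2}\Big)\,g_k^T(x-x_k).$$

The terms of the first sum vary on disjoint strips. The terms of the second are supported in disjoint balls, because $r_k+r_{k+1}\le\ell_k/3<\xi_{k+1}-\xi_k$. Both families are locally finite since $\xi_k\to+\infty$, so $f$ is smooth.

The bounds $D_k\le\ell_k^2\le4(\xi_{k+1}-\xi_k)^2$ and $\|g_k\|\le24r_k$ show that the first two derivatives of all terms are uniformly bounded. Hence $f$, $\nabla f$ and $\nabla^2f$ are bounded.

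Finally, $f(x_k)=\sum_{i\ge k}D_i$ and $\nabla f(x_k)=g_k$. So $s_k$ is the Newton step, and the actual and predicted decreases both equal $D_k$. □

### 4.1 General matrices

The next theorem is a converse to the summability statements (8) and (10).

**Theorem 3** *Let $\{M_k\}$ be nondecreasing with $M_1\ge4$, and let $a_k\in[0,1]$ satisfy $\sum a_k^2/M_k<+\infty$. Then there is a Newton run with $1+\|H_k\|=M_k$ and $\|\nabla f(x_k)\|\ge a_k$ for all $k$.*

*Proof* Put $b_k=4a_k^2/M_k+2^{-k}\in(0,3/2]$ and

$$s_k=e_1,\qquad g_k=(-b_k,a_k)^T,\qquad H_k=\frac{g_kg_k^T}{b_k}+\mu_ke_2e_2^T.$$

The first term of $H_k$ has norm $b_k+a_k^2/b_k\le3/2+M_k/4<M_k-1$. By continuity, some $\mu_k>0$ gives $\|H_k\|=M_k-1$. Then $H_k$ is positive definite, $H_ks_k=-g_k$ and $\|g_k\|<2$. The numbers $D_k=b_k/2$ are summable, so Lemma 6 applies. □

**Corollary 3** *Fix a nondecreasing sequence $\{M_k\}$ with $M_1\ge4$, and consider all runs that satisfy A1–A10 with this sequence.*

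*(a) A set $E$ is contained in $K_\varepsilon$ for some run and some $\varepsilon$ if and only if $w(E)<+\infty$.*

*(b) Every run has $F_k\to0$ along a set of density one if and only if $M_k=O(k)$.*

*Proof* Part (a) follows from Theorem 1 and from Theorem 3 with $a_k=\mathbf 1_E(k)$. Sufficiency in (b) is Corollary 1.

If $M_k/k$ is unbounded, choose $k_j$ with $M_{k_j}\ge4^jk_j$, and let $E=\bigcup_j[k_j,2^jk_j]$. Then $w(E)\le\sum_j2^{-j}$, and $E$ has upper density one. Theorem 3 gives a run with $F_k=1$ on $E$, and any set of density one meets $E$ infinitely often. □

For instance, $M_k=4+k\log k$ satisfies the hypothesis of (3) but does not guarantee convergence along a set of density one.

### 4.2 The PSB update

The matrices in Theorem 3 are chosen freely. We finish by showing that the same behavior occurs with the PSB update [10]:

$$H_{k+1}=H_k+\frac{r_ks_k^T+s_kr_k^T}{\|s_k\|^2}-\frac{r_k^Ts_k}{\|s_k\|^4}s_ks_k^T,$$

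where $r_k=y_k-H_ks_k$ and $y_k=\nabla f(x_k+s_k)-\nabla f(x_k)$. Let $P$ be the orthogonal projector onto $s_k^\perp$. Then $H_{k+1}$ is the unique symmetric matrix such that

$$H_{k+1}s_k=y_k,\qquad PH_{k+1}P=PH_kP.\tag{12}$$

Yuan [16] showed that trust-region gradients may fail to converge when every step that decreases $f$ is accepted. In the example below every ratio equals one, so the value of $\eta_1$ plays no role.

**Theorem 4** *Consider the classical trust-region method with the PSB update.*

*(a) If $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ and the radii are bounded, then for every $\varepsilon>0$,*

$$\sum_{k:\ \|\nabla f(x_k)\|\ge\varepsilon}k^{-1/2}<+\infty.$$

*In particular, $o(\sqrt N)$ of the first $N$ iterations have $\|\nabla f(x_k)\|\ge\varepsilon$.*

*(b) Let $E$ be any infinite set of even positive integers with $\sum_{k\in E}k^{-1/2}<+\infty$. There is a Newton run, with $H_1=\mathrm{diag}(1/100,100)$ and the PSB update at every iteration, such that $\|\nabla f(x_k)\|\ge1/2$ for all $k\in E$.*

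*Proof* (a) Write $H_{k+1}$ in an orthonormal basis whose first vector is $s_k/\|s_k\|$. By (12), its first column and its first row have norm $\|y_k\|/\|s_k\|\le L$, and its other entries are those of $H_k$. So $\|H_{k+1}\|_F^2\le\|H_k\|_F^2+2L^2$. We may thus take $M_k=C\sqrt k$, and Remark 1, Theorem 1 and Corollary 1 apply.

(b) Define

$$a_j=\max_{i:\ 2i\in E}2^{-|i-j|}\in(0,1].$$

Then $1/2\le a_{j+1}/a_j\le2$, and $a_j=1$ when $2j\in E$. Since $i\le j(1+|i-j|)$,

$$\sum_j\frac{a_j^2}{\sqrt j}\le\sum_{i:\ 2i\in E}\frac1{\sqrt i}\sum_j4^{-|i-j|}\sqrt{1+|i-j|}<+\infty.\tag{13}$$

Starting from $H_1$ and $s_1=a_1e_1$, we construct matrices and steps to which Lemma 6 applies.

*One update.* Let $H_k$ be positive definite and $s_k\ne0$. In the positively oriented orthonormal basis with first vector $s_k/\ell_k$, write

$$H_k=\begin{pmatrix}\lambda+q^2/\mu&q\\q&\mu\end{pmatrix},\qquad\lambda,\mu>0.$$

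Given $K>1$ and $d\in\mathbb R$ with $\lambda+qd/\mu>0$, put

$$q'=q-d,\qquad\lambda'=\frac{\lambda+qd/\mu}K,\qquad t=\frac{q-Kq'}{(K-1)\mu}.$$

In the same basis, define

$$H_{k+1}=\begin{pmatrix}\lambda'+q'^2/\mu&q'\\q'&\mu\end{pmatrix},\qquad s_{k+1}=\ell_k(K-1)\begin{pmatrix}1\\t\end{pmatrix}.$$

The matrix $H_{k+1}$ is positive definite, and multiplication gives

$$H_{k+1}(s_k+s_{k+1})=\ell_k\,(K\lambda'+qq'/\mu,\ q)^T=H_ks_k.$$

With $g_k=-H_ks_k$, this says that $H_{k+1}s_k=g_{k+1}-g_k$. The lower right entry is unchanged, so by (12) this is the PSB update for these gradients.

Let $e=d/(K-1)=q'+\mu t$, so that $H_{k+1}(1,t)^T=(\lambda'+q'e/\mu,\ e)^T$. Passing to the basis attached to $s_{k+1}$, and using the invariance of trace and determinant, we find the new parameters:

$$q_+=\frac{e-t(\lambda'+q'e/\mu)}{1+t^2},\qquad\mu_+=\mu+\lambda'+\frac{q'^2}\mu-\frac{\lambda'+e^2/\mu}{1+t^2},\qquad\lambda_+\mu_+=\lambda'\mu.\tag{14}$$

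*The induction.* We maintain the following properties at $k=2j-1$:

$$\ell_k=a_j,\qquad\mu^2\ge10^4+j-1,\qquad0<\lambda\mu\le1,\qquad|q|\le\lambda.\tag{15}$$

They hold for $j=1$, and they imply $|q|\le\lambda\le1/\mu\le0.01$.

At $k=2j-1$, take $K=2$. Take $d=-1$ if the angle from $e_1$ to $s_k$ is non-negative, and $d=1$ otherwise. Then $e=d$ and $t=(2d-q)/\mu$, and

$$0<\lambda'\mu\le0.505,\qquad0.99\le|q'|\le1.01,\qquad1.99\le d\,t\,\mu\le2.01.$$

By (14), the parameters $\tilde\lambda,\tilde q,\tilde\mu$ at iteration $2j$ satisfy

$$0.999\le d\tilde q\le1.001,\qquad\mu-\frac{0.02}\mu\le\tilde\mu\le\mu+\frac2\mu,\qquad0<\tilde\lambda\tilde\mu\le1.\tag{16}$$

Also $a_j\le\ell_{2j}\le1.001a_j$.

At $k=2j$, apply the update with $0$ in place of $d$. The slope is then $\tilde t=-\tilde q/\tilde\mu$ for every $K$, so we can choose $K>1$ to make $\ell_{2j+1}=a_{j+1}$. With $\lambda''=\tilde\lambda/K$, formulas (14) give

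$$|q_+|\le|\tilde t|\lambda''\le\frac{\lambda''}2,\qquad\tilde\mu+\frac{\tilde q^2}{\tilde\mu}\le\mu_+\le2\tilde\mu,\qquad\lambda_+\mu_+=\lambda''\tilde\mu\in(0,1].$$

Hence $\lambda_+\ge\lambda''/2\ge|q_+|$. By (16), $\mu_+\ge\mu+1/(2\mu)$, and so $\mu_+^2\ge\mu^2+1$. This proves (15) for $j+1$.

*The hypotheses of Lemma 6.* The first update of each pair turns the step by $\arctan t$. This angle has the sign of $d$ and magnitude less than $0.021$. The second update turns it back by the smaller angle $\arctan|\tilde t|$. By the choice of $d$, the angle from $e_1$ to $s_k$ always stays in $[-0.021,0.021]$. Thus $e_1^Ts_k\ge\ell_k/2$.

The conditions on $\ell_k$ follow from those on $a_j$. In particular, $\sum\ell_k=+\infty$ because $E$ is infinite. In terms of the parameters at iteration $k$,

$$g_k=-\ell_k(\lambda+q^2/\mu,\ q)^T,\qquad D_k=\tfrac12\ell_k^2(\lambda+q^2/\mu).$$

For $k\in\{2j-1,2j\}$, (15) and (16) therefore give $\|g_k\|\le2\ell_k$ and $D_k\le2a_j^2/\sqrt j$. So $\sum D_k<+\infty$ by (13).

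Lemma 6 now yields the required run. Finally, $\|g_{2j}\|\ge\ell_{2j}|\tilde q|\ge a_j/2$, and $a_j=1$ when $2j\in E$. □

## 5 Conclusion

Under A8 and A10, the subsequential convergence theorem of [7] has been strengthened to a complete description of the possible non-critical iterations: they form the sets on which $\sum1/M_k$ is finite. Linear growth of the Hessian bound is consequently the exact threshold for convergence along a set of density one. Under A10–A12, the weight of these iterations is $O(\varepsilon^{-2}\log(1/\varepsilon))$, and this order is attained. For the PSB method, the description is exact up to the parity of the indices.

The examples of Sect. 4 have unbounded iterates, and the objective in the PSB example is not claimed to have a Lipschitz Hessian. We do not know whether the same description is exact for PSB with bounded iterates, or for the safeguarded BFGS update of Remark 2.
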